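# Short proofs of the family-wise separation rate bounds for multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fromont, Lerasle and Reynaud-Bouret [*Ann. Statist.* **44** (2016) 2533–2563] showed that the Bonferroni, Holm and min-$p$ procedures are minimax, up to constants, for the Family-Wise Separation Rate (FWSR) when $n$ independent Gaussian means with known common variance are tested and the prescribed error rates satisfy $\alpha+\beta\le 1/2$. We give a proof of a few lines. The upper bound is a union bound. The lower bound comes from the fact that the $n$ events "only the $i$th hypothesis is rejected" are disjoint, and it needs no prior, no moment computation and no result from the minimax theory of single tests. For fixed $\alpha,\beta$, it also gives the exact leading constant when the number $k$ of nonzero means satisfies $\ln k=o(\ln n)$. All three theorems of that article are reproved with their original constants, under their original assumptions or weaker ones. A separate short computation recovers its two lower bounds for independent observations, for every $n$ and $\alpha+\beta\le1/2$.

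*MSC2010 subject classifications.* 62G10, 62H15, 62C20.

*Key words and phrases.* Multiple testing, Family-Wise Error Rate, separation rate, minimax test, Bonferroni procedure.

## 1. Introduction

Among multiple tests whose *Family-Wise Error Rate* (FWER) is at most $\alpha$, one would like to know which have the best power. Fromont, Lerasle and Reynaud-Bouret [5] made this a minimax question, in the spirit of Ingster [10] and Baraud [2]. Their *Family-Wise Separation Rate* is the smallest $r$ such that, with probability at least $1-\beta$, all the hypotheses at distance at least $r$ from the true distribution are rejected.

Their article contains three theorems. Theorem 6 compares multiple tests with single tests, under a condition on the distances involved. Theorem 7 bounds the FWSR of four classical procedures for testing the coordinates of a Gaussian mean, and Theorem 9 treats nested hypotheses. The central conclusion is Theorem 7 together with its matching lower bound: for $n$ independent coordinates of variance $\sigma^2$ and $\alpha+\beta\le1/2$, the four procedures attain the minimax order $\sigma\sqrt{\ln(1+n)}$, whatever the sparsity.

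The proof in [5] is the only one we know of. Its lower bound passes through an auxiliary weak separation rate, two comparison propositions and Theorem 6. It then imports a detection bound from [12], which rests on the second moment analysis of [2]. Its upper bound writes the power as a product over independent coordinates, inverts this product, and linearizes the resulting quantile.

We avoid all of these steps. For the lower bound, the reduction to a single test forgets *which* hypothesis is rejected, and keeping this information makes the problem easier. The $n$ events "only $H_i$ is rejected" are disjoint, so one of them has probability at most $\alpha/n$ when there is no signal. A good procedure must make the same event likely when the $i$th mean alone is large. This leaves two Gaussian distributions, which the Neyman–Pearson lemma compares exactly. For the upper bounds, an inequality on one coordinate gives both Theorem 7 and Theorem 9 of [5].

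The ingredients have precedents. Combining disjoint decision regions with the Neyman–Pearson lemma is a standard way to prove converses in channel coding; see Polyanskiy, Poor and Verdú [14]. We have not seen it applied to the FWSR. Union bounds for thresholding rules are usual in support recovery, as in Butucea, Ndaoud, Stepanova and Tsybakov [4] and Gao and Stoev [6]. For nested hypotheses, the idea of following one large coordinate is already in [5]. Our proof of their Theorem 6 is their reduction with the intermediate notions removed, and we claim no new idea there. Sharp boundaries for a different risk, based on the false discovery rate, are obtained by Abraham, Castillo and Roquain [1].

Section 2 fixes the notation. The results are stated in Section 3, and Section 4 indicates what they leave aside. Section 5 contains the proofs, which are self-contained.

## 2. Preliminaries

### 2.1. Error rates and separation rates

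We observe $X$ with unknown distribution $P$ in a set $\mathcal P$, equipped with a distance $d$. A hypothesis is a subset $H$ of $\mathcal P$, and it is true if $P\in H$. Let $\mathcal H$ be a finite collection of hypotheses, with intersection $\cap\mathcal H$. A multiple test is a subset $\mathcal R=\mathcal R(X)$ of $\mathcal H$, made of the rejected hypotheses, and
$$\mathrm{FWER}(\mathcal R)=\sup_{P\in\mathcal P}P(\mathcal R\text{ contains a true hypothesis}).$$

Fix $\alpha,\beta$ in $(0,1)$ and a class $\mathcal Q\subset\mathcal P$, and set $\mathcal F_r(P)=\{H\in\mathcal H:\ d(P,H)\ge r\}$. We say that $r>0$ is *attained* by $\mathcal R$ over $\mathcal Q$ if
$$P\big(\mathcal F_r(P)\subset\mathcal R\big)\ge1-\beta\qquad\text{for all }P\in\mathcal Q .$$
Then $\mathrm{FWSR}_d^\beta(\mathcal R,\mathcal Q)$ is the infimum of the attained values, with $\inf\varnothing=\infty$, and
$$m\mathrm{FWSR}_d^{\alpha,\beta}(\mathcal Q)=\inf_{\mathrm{FWER}(\mathcal R)\le\alpha}\mathrm{FWSR}_d^\beta(\mathcal R,\mathcal Q).$$

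For a single null hypothesis $H_0$, the minimax separation rate $m\mathrm{SR}_d^{\alpha,\beta}(\mathcal Q,H_0)$ is the infimum of the $r>0$ for which some level $\alpha$ test of $H_0$ has power at least $1-\beta$ at every $P$ in $\mathcal Q$ with $d(P,H_0)\ge r$.

### 2.2. The Gaussian regression framework

Here $\mathcal P=\{P_f,\ f\in\mathbb R^n\}$, where under $P_f$
$$X_j=f_j+\sigma\varepsilon_j,\qquad j=1,\dots,n,$$
the $\varepsilon_j$ are independent standard Gaussian variables, and $\sigma>0$ is known. For $s$ in $[1,\infty]$, let $d_s(P_f,P_g)=\|f-g\|_s$. For $k$ in $\{1,\dots,n\}$, let $\mathcal P_k$ be the set of the $P_f$ such that $f$ has at most $k$ nonzero coordinates. The *coordinate* hypotheses and the *nested* hypotheses are respectively
$$H_i=\{P_f:\ f_i=0\},\qquad \bar H_i=\{P_f:\ f_1=\dots=f_i=0\},\qquad i=1,\dots,n.$$
Thus $d_s(P_f,H_i)=|f_i|$ and $d_2(P_f,\bar H_i)^2=f_1^2+\dots+f_i^2$.

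Let $F$ be the standard Gaussian c.d.f. and $z_u=F^{-1}(1-u)$. For $v\ge0$, integrating $e^{-(v+w)^2/2}\le e^{-v^2/2}e^{-w^2/2}$ over $w\geq0$ gives $1-F(v)\le e^{-v^2/2}/2$. Hence
$$0<z_u\le\sqrt{-2\ln(2u)}\qquad\text{for }0<u<1/2.\tag{1}$$

### 2.3. The procedures

With the $p$-values $p_j=2F(-|X_j|/\sigma)$, the Bonferroni test is
$$\mathcal R_{\rm Bonf}=\{H_j:\ p_j<\alpha/n\}=\{H_j:\ |X_j|>\sigma z_{\alpha/(2n)}\}.$$
The test derived from Baraud, Huet and Laurent [3] is
$$\mathcal R_{\rm BHL}=\{H_j:\ p_j<q\},\qquad q=\sup\{u:\ P_0(\min\nolimits_jp_j<u)\le\alpha\}.$$
The step-down tests $\mathcal R_{\rm Holm}$ and $\mathcal R_{\rm mp}$ (min-$p$) start by rejecting $\mathcal R_{\rm Bonf}$ and $\mathcal R_{\rm BHL}$ respectively, and their later steps only add rejections. These four tests are classically of FWER at most $\alpha$ [8, 9]. A union bound gives $q\ge\alpha/n$, so *all four contain* $\mathcal R_{\rm Bonf}$.

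For the nested hypotheses, the test considered in [5] is
$$\bar{\mathcal R}=\{\bar H_i:\ \min\nolimits_{j\le i}p_j\le\alpha/n\}.$$

## 3. Main results

### 3.1. Multiple tests and single tests

We begin with Theorem 6 of [5]. Condition (2) is assumed there as an equivalence, but one implication suffices.

**Theorem 1.** *Let $d,d'$ be distances on $\mathcal P$ and let $\mathcal Q\subset\mathcal P$. Assume that for all $P$ in $\mathcal Q$ and $r>0$,*
$$d'(P,\cap\mathcal H)\ge r\ \Longrightarrow\ \mathcal F_r(P)\ne\varnothing.\tag{2}$$
*Then, for all $\alpha,\beta$ in $(0,1)$,*
$$m\mathrm{FWSR}_d^{\alpha,\beta}(\mathcal Q)\ge m\mathrm{SR}_{d'}^{\alpha,\beta}(\mathcal Q,\cap\mathcal H).$$

None of the following results depends on this one.

### 3.2. Coordinate hypotheses

The next statement is the main one. Its first part contains Theorem 7 of [5], and its second part shows that the procedures are minimax.

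**Theorem 2.** *In the Gaussian regression framework, let $\mathcal H=\{H_1,\dots,H_n\}$, $s\in[1,\infty]$, $k\in\{1,\dots,n\}$ and $\alpha,\beta\in(0,1)$.*

(a) *If $\beta<1/2$, every multiple test $\mathcal R$ containing $\mathcal R_{\rm Bonf}$, and in particular each of $\mathcal R_{\rm Bonf}$, $\mathcal R_{\rm Holm}$, $\mathcal R_{\rm mp}$ and $\mathcal R_{\rm BHL}$, satisfies*
$$\mathrm{FWSR}_{d_s}^\beta(\mathcal R,\mathcal P_k)\le\sigma\big(z_{\alpha/(2n)}+z_{\beta/k}\big)\le\sigma\Big(\sqrt{2\ln(n/\alpha)}+\sqrt{2\ln(k/(2\beta))}\Big).$$

(b) *If $\alpha+\beta<1$, then*
$$m\mathrm{FWSR}_{d_s}^{\alpha,\beta}(\mathcal P_k)\ge\sigma\big(z_{\alpha/n}+z_{\alpha+\beta}\big).$$

*Comments.*

(i) Let $\alpha+\beta\le1/2$, as in [5]. Then $z_{\alpha+\beta}\ge0$. Moreover $z_{\alpha/n}$ is positive for every $n$ and equivalent to $\sqrt{2\ln n}$ as $n\to\infty$. Both bounds are therefore of order $\sigma\sqrt{\ln(1+n)}$ for all $n\geq k\geq 1$, with constants depending only on $\alpha$ and $\beta$. The four procedures do not use $k$, so they are minimax adaptive over the classes $\mathcal P_k$.

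(ii) Fix $\alpha,\beta$ with $\beta<1/2$ and $\alpha+\beta<1$. If $n\to\infty$ and $\ln k=o(\ln n)$, both bounds are equivalent to $\sigma\sqrt{2\ln n}$. In this regime no procedure with FWER at most $\alpha$ improves on the Bonferroni test, even in the leading constant.

### 3.3. Nested hypotheses

The following result contains Theorem 9 of [5].

**Theorem 3.** *In the Gaussian regression framework, let $\mathcal H=\{\bar H_1,\dots,\bar H_n\}$ and $\alpha\in(0,1)$. Then $\mathrm{FWER}(\bar{\mathcal R})\le\alpha$ and, for all $k$ in $\{1,\dots,n\}$ and $\beta$ in $(0,1/2)$,*
$$\mathrm{FWSR}_{d_2}^\beta(\bar{\mathcal R},\mathcal P_k)\le\sigma\sqrt k\,\big(z_{\alpha/(2n)}+z_\beta\big)\le\sigma\sqrt k\Big(\sqrt{2\ln(n/\alpha)}+\sqrt{-2\ln(2\beta)}\Big).$$

### 3.4. The original lower bounds

The lower bound (18) of [5] is $\sigma\sqrt{\ln(1+n)}$, for $\alpha+\beta\le1/2$. Theorem 2(b) improves on it for large $n$, by a factor tending to $\sqrt2$, but can be weaker when $n$ is small and $\alpha$ is close to $1/2$. So that nothing is lost, we also prove this bound exactly as stated, together with its counterpart (19) of [5] for nested hypotheses. Neither is needed for Theorems 1–3.

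**Proposition 4.** *In the Gaussian regression framework, let $\alpha,\beta\in(0,1)$ with $\alpha+\beta\le1/2$, and $k\in\{1,\dots,n\}$. For the coordinate hypotheses and any $s$ in $[1,\infty]$,*
$$m\mathrm{FWSR}_{d_s}^{\alpha,\beta}(\mathcal P_k)\ge\sigma\sqrt{\ln(1+n)}.$$
*For the nested hypotheses,*
$$m\mathrm{FWSR}_{d_2}^{\alpha,\beta}(\mathcal P_k)\ge\sigma\Big(k\ln\Big(1+\frac n{k^2}\vee\sqrt{\frac n{k^2}}\Big)\Big)^{1/2}.$$

*Comments.*

(i) With Theorem 3, this shows that $\bar{\mathcal R}$ is minimax when $k\le n^\gamma$ for a fixed $\gamma<1/2$, up to a constant depending on $\alpha,\beta$ and $\gamma$.

(ii) The proof is the second moment method of [2, 10], with a different prior. Baraud draws a uniform support of size $k$, and must then control a hypergeometric overlap. We use the independent blocks prior known in sparse estimation (Johnstone [11]; see [7] for the version with random signs), for which the second moment is an explicit product.

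## 4. Perspectives

For coordinate hypotheses with $k$ a power of $n$, the two sides of Theorem 2 differ asymptotically by a factor of at most two. Closing this gap is related to exact support recovery [4, 6]. For nested hypotheses with $k\ge\sqrt n$, Theorem 3 and Proposition 4 do not match, as was already the case in [5]. We do not address these questions, nor the dependent model of Section 3.3.2 of [5]. The bounds below for $\mathcal R_{\rm Bonf}$ and $\bar{\mathcal R}$ use only the marginal distributions of the $\varepsilon_j$, however, so they hold under any dependence.

## 5. Proofs of the main results

### 5.1. Proof of Theorem 1

Let $\mathrm{FWER}(\mathcal R)\le\alpha$ and let $r$ be attained by $\mathcal R$ over $\mathcal Q$. Reject $\cap\mathcal H$ when $\mathcal R\ne\varnothing$. This test has level $\alpha$, because every hypothesis is true when $P\in\cap\mathcal H$. If $P\in\mathcal Q$ and $d'(P,\cap\mathcal H)\ge r$, then $\mathcal F_r(P)\neq\varnothing$ by (2), so
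$$P(\mathcal R\ne\varnothing)\ge P(\mathcal F_r(P)\subset\mathcal R)\ge1-\beta .$$
Hence $m\mathrm{SR}_{d'}^{\alpha,\beta}(\mathcal Q,\cap\mathcal H)\le r$. Take the infimum over $r$ and $\mathcal R$. ∎

### 5.2. Proof of Theorem 2

(a) Set $t=z_{\alpha/(2n)}$. Since $|X_j|\ge|f_j|+\sigma\,\mathrm{sign}(f_j)\,\varepsilon_j$, for any $u$ in $(0,1/2)$,
$$|f_j|\ge\sigma(t+z_u)\ \Longrightarrow\ P_f(|X_j|\le\sigma t)\le F(-z_u)=u.\tag{3}$$
Let $r=\sigma(t+z_{\beta/k})$ and $P_f\in\mathcal P_k$. At most $k$ indices $j$ satisfy $|f_j|\ge r$. By (3), each of the corresponding $H_j$ is missed by $\mathcal R_{\rm Bonf}$ with probability at most $\beta/k$. All of them therefore belong to $\mathcal R_{\rm Bonf}\subset\mathcal R$ with probability at least $1-\beta$, that is, $r$ is attained. The second inequality follows from (1).

(b) Let $\mathrm{FWER}(\mathcal R)\le\alpha$ and let $r$ be attained by $\mathcal R$ over $\mathcal P_k$. The $n$ events $A_i=\{\mathcal R=\{H_i\}\}$ are disjoint, and under $P_0$ each of them entails a false rejection. So for some $i$,
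$$P_0(A_i)\le\alpha/n .$$
Let $f$ have $i$th coordinate $r$ and all other coordinates zero. Under $P_f\in\mathcal P_k$, the hypothesis $H_i$ is missed with probability at most $\beta$. The other hypotheses are true, so the probability of rejecting any of them is at most $\alpha$. Thus
$$P_f(A_i)\ge1-\alpha-\beta .$$
The ratio $dP_f/dP_0$ is an increasing function of $X_i$. By the Neyman–Pearson lemma [13, Theorem 3.2.1], among events of $P_0$-probability at most $\alpha/n$, the event $\{X_i>\sigma z_{\alpha/n}\}$ has the largest $P_f$-probability. Therefore
$$1-\alpha-\beta\le F(r/\sigma-z_{\alpha/n}),$$
which means that $r\ge\sigma(z_{\alpha/n}+z_{\alpha+\beta})$. ∎

### 5.3. Proof of Theorem 3

If $\bar{\mathcal R}$ contains a true hypothesis, then $p_j\le\alpha/n$ for some $j$ with $f_j=0$. By a union bound, this has probability at most $\alpha$.

Let $t=z_{\alpha/(2n)}$, $\rho=\sigma(t+z_\beta)$, $r=\sqrt k\rho$ and $P_f\in\mathcal P_k$. We may assume that $\mathcal F_r(P_f)\ne\varnothing$. If $\bar H_i\in\mathcal F_r(P_f)$, the sum $f_1^2+\dots+f_i^2$ is at least $k\rho^2$ and has at most $k$ nonzero terms, so $|f_j|\ge\rho$ for some $j\le i$. Hence the first index $j_0$ such that $|f_{j_0}|\ge\rho$ satisfies $j_0\le i$ for every such $i$. It follows that $\mathcal F_r(P_f)\subset\bar{\mathcal R}$ as soon as $|X_{j_0}|>\sigma t$, which has probability at least $1-\beta$ by (3). So $r$ is attained, and (1) gives the second inequality. ∎

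### 5.4. Proof of Proposition 4

Set $x=n/k^2$, $y=x\vee\sqrt x$ and $\mu=\sqrt{\ln(1+y)}$. Split $\{1,\dots,n\}$ into $k$ blocks $B_l$ whose sizes $m_l$ equal $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. The ratio of two sizes is at most $2$, so
$$n\sum_l\frac1{m_l}=\frac12\sum_{l,l'}\Big(\frac{m_l}{m_{l'}}+\frac{m_{l'}}{m_l}\Big)\le\frac{5k^2}4,\qquad\text{that is,}\qquad\sum_l\frac1{m_l}\le\frac5{4x}.$$

Draw $f$ by choosing, independently in each block, one uniform position and one uniform sign. Put $\pm\sigma\mu$ at these positions and zero elsewhere. The resulting mixture of the $P_f$ has density
$$L=\prod_{l=1}^k\frac1{m_l}\sum_{j\in B_l}e^{-\mu^2/2}\cosh(\mu X_j/\sigma)$$
with respect to $P_0$. Under $P_0$, the $n$ summands are independent, with mean $1$ and variance
$$\cosh(\mu^2)-1=\frac{y^2}{2(1+y)}\le\frac{y\wedge y^2}2=\frac x2 .$$
Consequently,
$$E_0L^2\le\prod_l\Big(1+\frac x{2m_l}\Big)\le e^{5/8}<2,$$
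and so $\mathrm{Var}_0(L)<1$.

Let $\mathrm{FWER}(\mathcal R)\le\alpha$, for either collection of hypotheses, and let $A=\{\mathcal R\ne\varnothing\}$. Then $P_0(A)\le\alpha$ and $\mathrm{Var}_0(\mathbf 1_A)\le1/4$. By the Cauchy–Schwarz inequality,
$$E_0[L\mathbf 1_A]=P_0(A)+\mathrm{Cov}_0(L,\mathbf 1_A)<\alpha+\tfrac12\le1-\beta .$$
The left-hand side is the average of $P_f(A)$ over the draw of $f$. Hence one of these vectors $f$ satisfies $P_f(\mathcal R\ne\varnothing)<1-\beta$, and no $r$ with $\mathcal F_r(P_f)\ne\varnothing$ is attained.

For the nested hypotheses, $P_f\in\mathcal P_k$ and $d_2(P_f,\bar H_n)=\sigma\mu\sqrt k$, which gives the second bound. For the coordinate hypotheses, apply the construction with $k=1$, so that $y=n$. Then $P_f$ belongs to every class $\mathcal P_k$ and lies at distance $\sigma\sqrt{\ln(1+n)}$ from one of the $H_i$, which gives the first bound. ∎
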